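\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cto}{\xrightarrow{\,c\,}}
\newcommand{\rto}{\rightsquigarrow}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of State Evolution\\ for Non-Convex M-Estimators}
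\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Liu, Adhikari and Pandit recently showed that Vector Approximate Message Passing (VAMP) obeys its State Evolution (SE) even when one of its proximal operators is discontinuous, provided that the Onsager term accounts for the jumps. We give a short, self-contained proof of their theorem, with the same moment assumptions and the same mode of convergence. The proof rests on two facts. First, the SE variables on the two sides of the Haar matrix have the same non-singular Gram matrix. Second, a multiplication by the Haar matrix is equivalent in law to appending fresh Gaussian columns and making the triangular change of basis that restores the Gram matrix. The induction over iterations then reduces to continuity of the Cholesky factorization. One of the original hypotheses turns out to be unnecessary.

\tableofcontents

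\section{Introduction}

An M-estimator in a generalized linear model minimizes the sum of a loss and a penalty. When one of the two is quadratic, a singular value decomposition of the design brings the problem to the form
\begin{equation}\label{eq:opt}
\min_{x,z\in\Real^{n\times d}} F_1(x)+F_2(z)\qquad\text{subject to}\quad z=U^\top x .
\end{equation}
Here $F_1$ and $F_2$ are sums over rows, $F_2$ is convex, and $U$ is an orthogonal matrix, which is Haar distributed if the design is rotationally invariant. VAMP \cite{RSF} treats \eqref{eq:opt} by applying the proximal operators of $F_1$ and $F_2$ in turn. Its SE predicts the empirical law of the rows of the iterates as $n\to\infty$ with $d$ fixed.

If $F_1$ is an $\ell_0$ penalty or a Cauchy loss, its proximal operator can jump. Liu, Adhikari and Pandit \cite{LAP} add a kernel estimate of the jump contribution to the Onsager term and prove that the SE is then valid. Their induction passes through thirteen claims per iteration and has a separate base case. It computes the limits of the projections of each iterate onto the earlier ones, and it keeps the limiting covariances invertible by Schur complements and Gebelein's inequality, which is proved by Hermite expansion. The limit theorem for a conditioned Haar rotation is quoted from \cite{RSF}.

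\paragraph{Main contributions.} We prove the whole theorem of \cite{LAP} from textbook facts. The argument is shorter for three reasons.
\begin{itemize}
\item First, the covariance algebra is done once, inside the SE, where $n$ does not appear. Its outcome is a single identity between two Gram matrices (Proposition~\ref{prop:gram}). The induction on the algorithm carries no covariance identities and needs no separate first iteration.
\item Second, we verify the limit of each rotated iterate instead of computing it. The exact representation \eqref{eq:chol} shows that a candidate limit of the form ``linear in the past plus independent Gaussian'' is correct as soon as it has the right Gram matrix (Lemma~\ref{lem:haar}). There are no projections to evaluate and no error terms to bound.
\item Finally, invertibility of the covariances is a statement about null sets, so it follows from Fubini's theorem and the positivity of a Gaussian density. No correlation inequality is needed.
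\end{itemize}
We also take the problems to be independent across $n$. This turns complete convergence into almost sure convergence, for which the usual limit theorems are available.

\paragraph{Related work.} Like \cite{LAP}, we condition on the past of the algorithm. This idea is due to Bolthausen \cite{Bol} and Bayati and Montanari \cite{BM}, and was developed for Haar matrices in \cite{RSF,Tak,Fan}. Generating a Haar matrix by orthonormalizing Gaussian columns is classical \cite{Ste}. Lu \cite{Lu} does so adaptively along an iteration, and \c{C}akmak and coauthors \cite{CYFCL,CO} use such representations to prove limit theorems for Haar-driven dynamics. Reeves \cite{Ree} gives a related coupling for Gaussian matrices. Formula \eqref{eq:chol} is a compact form of these representations. The orthogonality behind Proposition~\ref{prop:gram} is the principle of Orthogonal AMP \cite{MP}. The tutorial \cite{FVRS} works with complete convergence, and it treats non-degeneracy of the SE as a separate lemma for Gaussian AMP.

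For non-smooth denoisers, Yang \cite{Yang} defines the Onsager term through a Gaussian correlation. Ranasinghe, Takahashi and de Abreu \cite{RTA} handle scalar denoisers with finitely many jumps, using the Stein identity of \cite{Tib}, and they pass to the limit by the mapping theorem and uniform integrability, as we do. Both works concern Gaussian matrices. From \cite{LAP} we keep three ideas, all proved again below: the convex potential of a proximal map in Stein's lemma, the bound on the Onsager term from shrinkage, and the diagonal choice of bandwidths.

\paragraph{Organization of the paper.} Sections~\ref{sec:prelim} and~\ref{sec:vamp} fix the notation and recall the two recursions. Section~\ref{sec:limit} states the theorem and Section~\ref{sec:proof} proves it. The appendices contain the proofs of three short analytic lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
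After choosing an orthonormal basis, we identify the Euclidean space of \cite{LAP} with the space $\Real^d$ of row vectors. An \emph{array} is a random matrix $a=a^{(n)}$ with $n$ rows $a_i$ and a fixed number of columns. We write $(a,a')$ for concatenation of columns. The random row vector describing the limit of an array is denoted by the corresponding capital letter. The Gram matrices of an array and of a random row vector are
\[
\Gamma(a):=\tfrac1n\,a^\top a,\qquad \Gamma(A):=\Exp[A^\top A].
\]
The relations $\prec$ and $\preceq$ are used only between symmetric matrices. For $\Gamma\succ0$, let $\chol\Gamma$ be the unique upper triangular matrix $C$ with positive diagonal and $C^\top C=\Gamma$. It is a continuous function of $\Gamma$. The density of $\cN(0,\tau)$ is $\varphi_\tau$, and $\Xi$ denotes an $\cN(0,I_d)$ row vector.

If two arrays satisfy $\Gamma(\bx)=\Gamma(\bz)$, the set $\{U\bz=\bx\}$ of orthogonal matrices is non-empty. Its \emph{Haar law} is the unique law on it that is invariant under $U\mapsto OU$ for all orthogonal $O$ fixing $\bx$. It is also the unique law invariant under $U\mapsto UO$ for all orthogonal $O$ fixing $\bz$. In particular, $U^\top$ is then Haar on $\{U^\top\bx=\bz\}$.

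\subsection{Proximal operators}
For $\theta\succ0$ put $\|v\|_\theta^2:=v\theta v^\top$. A \emph{proximal map} of a proper function $f$ in the metric $\theta$ is a Borel selection
\[
\zeta(v)\in\operatorname*{arg\,min}_{u\in\Real^d}\ f(u)+\tfrac12\|u-v\|_\theta^2 .
\]

\begin{definition}[$\theta$-gradient]
A Borel map $\zeta:\Real^d\to\Real^d$ is a \emph{$\theta$-gradient} if $\zeta\theta$ agrees almost everywhere with the gradient of a finite convex function.
\end{definition}

Every proximal map is a $\theta$-gradient. Indeed, the supremum defining the convex function
\[
\Phi(v):=\sup_u\big\{\langle v,u\theta\rangle-f(u)-\tfrac12\|u\|_\theta^2\big\}
\]
is attained at $u=\zeta(v)$, so $\zeta(v)\theta$ is a subgradient of $\Phi$ at $v$. If $f$ is closed and convex, then $\zeta$ is Lipschitz. In that case $v\mapsto v-\zeta(v)$ is also a $\theta$-gradient, because $\tfrac12\|v\|_\theta^2-\Phi(v)=\min_u\{f(u)+\tfrac12\|u-v\|_\theta^2\}$ is convex.

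The distributional Hessian of a finite convex function is a locally finite measure with values in the positive semidefinite matrices \cite[Section~6.3]{EG}. Hence the distributional derivative $\mathrm D\zeta=(\partial_i\zeta_j)_{ij}$ of a $\theta$-gradient is a measure, and $(\mathrm D\zeta)\theta\succeq0$. We write its Gaussian average as
\begin{equation}\label{eq:D}
\cD(\zeta,u,\tau):=\int\varphi_\tau(v-u)\,\mathrm D\zeta(\dif v).
\end{equation}

\section{The VAMP Algorithm}\label{sec:vamp}

\subsection{Denoisers}
\begin{assumption}[Problem structure]\label{as:structure}
The denoisers $G(v,\gamma,w)$ and $H(v,\delta,s)$ are Borel functions, with side information $w$ and $s$ in Euclidean spaces. The map $G(\cdot,\gamma,w)$ is a proximal map, in the metric $\gamma$, of a proper lower semicontinuous function that is bounded below. The map $H(\cdot,\delta,s)$ is the proximal map, in the metric $\delta$, of a closed proper convex function.
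\end{assumption}
This is needed only at the sample values $w_i,s_i$ and at almost every value of their limits $W,S$.

We collect the update formulas of \cite{LAP}. VAMP starts from $(r_0,\gamma_0)$ and uses bandwidths $b_t>0$. Iteration $t\ge1$ runs the left column (the \emph{input side}) and then the right column (the \emph{output side}):
\begin{equation}\label{eq:vamp}
\begin{aligned}
(x_t)_i&=G\big((r_{t-1})_i,\gamma_{t-1},w_i\big), &
(z_t)_i&=H\big((q_t)_i,\delta_t,s_i\big),\\
\widehat D_t&=\tfrac1n\textstyle\sum_i\cD\big(G(\cdot,\gamma_{t-1},w_i),(r_{t-1})_i,b_t^2\gamma_{t-1}^{-1}\big),\quad &
\beta_t&=\tfrac1n\textstyle\sum_iH'\big((q_t)_i,\delta_t,s_i\big),\\
\eta_t&=\widehat D_t^{-1}\gamma_{t-1},\quad \delta_t=\eta_t-\gamma_{t-1}, &
\nu_t&=\beta_t^{-1}\delta_t,\quad \gamma_t=\nu_t-\delta_t,\\
\tilde r_t&=(x_t\eta_t-r_{t-1}\gamma_{t-1})\delta_t^{-1}, &
\tilde q_t&=(z_t\nu_t-q_t\delta_t)\gamma_t^{-1},\\
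q_t&=U^\top\tilde r_t, &
r_t&=U\tilde q_t .
\end{aligned}
\end{equation}
The updates of the precision matrices are governed by the implication
\begin{equation}\label{eq:prec}
0\prec D\theta\prec\theta\quad\Longrightarrow\quad D^{-1}\theta-\theta=\theta\big[(D\theta)^{-1}-\theta^{-1}\big]\theta\succ0 .
\end{equation}

\begin{remark}[Conventions]\label{rem:conv}
The Jacobian $H'$ satisfies $0\preceq H'\delta\preceq\delta$ wherever it exists. As in the proof in \cite{LAP}, we use a Borel version that obeys this bound everywhere. At finite $n$ the condition $0\prec\widehat D_t\gamma_{t-1}\prec\gamma_{t-1}$ may fail, and \eqref{eq:vamp} is then undefined. In that event we use $I/2$ in place of $\widehat D_t$, and we treat $\beta_t$ likewise. These events will be seen to have summable probabilities, so every other convention leads to the same theorem.
\end{remark}

\subsection{State Evolution}
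The SE starts from $\bar\gamma_0\succ0$ and random vectors $(X_0,W)$ and $(Z_0,S)$ with $\Gamma(X_0)=\Gamma(Z_0)=:\Sigma_0\succ0$. It sets $R_0=X_0\Sigma_0^{-1}\rho_0+N_0$, where $N_0\sim\cN(0,\tau_{00})$ is independent of $(X_0,W)$ and $\tau_{00}\succ0$. For $t\ge1$,
\begin{equation}\label{eq:se}
\begin{aligned}
X_t&=G(R_{t-1},\bar\gamma_{t-1},W), &
Z_t&=H(Q_t,\bar\delta_t,S),\\
D_t&=\Exp\,\cD\big(G(\cdot,\bar\gamma_{t-1},W),X_0\Sigma_0^{-1}\rho_{t-1},\tau_{t-1,t-1}\big),\quad &
B_t&=\Exp\, H'(Q_t,\bar\delta_t,S),\\
\bar\eta_t&=D_t^{-1}\bar\gamma_{t-1},\quad\bar\delta_t=\bar\eta_t-\bar\gamma_{t-1}, &
\bar\nu_t&=B_t^{-1}\bar\delta_t,\quad\bar\gamma_t=\bar\nu_t-\bar\delta_t,\\
\tilde R_t&=(X_t\bar\eta_t-R_{t-1}\bar\gamma_{t-1})\bar\delta_t^{-1}, &
\tilde Q_t&=(Z_t\bar\nu_t-Q_t\bar\delta_t)\bar\gamma_t^{-1},\\
\pi_t&=\Exp[X_0^\top\tilde R_t], &
\rho_t&=\Exp[Z_0^\top\tilde Q_t],\\
\tilde M_t&=\tilde R_t-X_0\Sigma_0^{-1}\pi_t, &
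\tilde N_t&=\tilde Q_t-Z_0\Sigma_0^{-1}\rho_t,\\
Q_t&=Z_0\Sigma_0^{-1}\pi_t+M_t, &
R_t&=X_0\Sigma_0^{-1}\rho_t+N_t .
\end{aligned}
\end{equation}
The noises are coupled across iterations by
\begin{align*}
(M_1,\dots,M_t)&\sim\cN(0,\mu_t)\ \text{ independent of }(Z_0,S), & \mu_t&:=\Gamma(\tilde M_1,\dots,\tilde M_t),\\
(N_1,\dots,N_t)&\sim\cN(0,\tau_t)\ \text{ independent of }(X_0,W,N_0), & \tau_t&:=\Gamma(\tilde N_1,\dots,\tilde N_t).
\end{align*}
We write $\mu_{tt}=\Cov(M_t)$ and $\tau_{tt}=\Cov(N_t)$.

\subsection{The Onsager term}
In \cite{LAP} the map $G(\cdot,\gamma,w)$ is assumed to lie in $\mathrm{SBV}_{\rm loc}$, which means that its derivative is the sum of a Jacobian part and a jump part. Splitting \eqref{eq:D} accordingly gives, in their notation,
\[
\widehat D_t=\alpha_t+c_t,\qquad D_t=A_t+C_t .
\]
Only these sums enter the recursions, so we never split them. All that we need about $\cD$ is the following lemma, proved in Appendix~\ref{app:stein}.

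\begin{lemma}[Stein's lemma]\label{lem:stein}
Let $\zeta$ be a $\theta$-gradient of at most linear growth, and let $N\sim\cN(0,\tau)$ with $\tau\succ0$. Then the integral $\cD=\cD(\zeta,u,\tau)$ converges absolutely, and
\begin{enumerate}
\item[(a)] $\Exp[N^\top\zeta(u+N)]=\tau\cD$;
\item[(b)] $\cD\theta\succeq0$, and if $e^\top\cD\theta e=0$ for a column vector $e$, then $v\mapsto\zeta(v)\theta e$ is constant almost everywhere.
\end{enumerate}
\end{lemma}

\section{Large-System Limit of VAMP}\label{sec:limit}

\begin{definition}[Modes of convergence]
We write $T_n\cto T$, for a constant $T$, if $\sum_n\Prob(\|T_n-T\|>\varepsilon)<\infty$ for all $\varepsilon>0$. This is \emph{complete convergence}; it is equivalent to almost sure convergence under every coupling of the $T_n$ \cite[Proposition~1.2]{FVRS}. An array $a$ converges to $A$ \emph{weakly completely} if $\frac1n\sum_i\psi(a_i)\cto\Exp\psi(A)$ for all bounded continuous $\psi$. It converges \emph{in $\mathrm{PL}(k)$} if $\Exp\|A\|^k<\infty$ and the same holds for all $\psi$ with $|\psi(u)-\psi(v)|\le C_\psi(1+\|u\|^{k-1}+\|v\|^{k-1})\|u-v\|$.
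\end{definition}

\subsection{Assumptions}
The following hypotheses are those of \cite{LAP}. Fix $k_x,k_z\ge2$ and $k_w,k_s\ge0$.

\begin{assumption}[Regularity]\label{as:reg}
For each $(\gamma,w)$, the function $G$ is jointly continuous at $(v,\gamma,w)$ for Lebesgue-almost every $v$. For each $(\delta,s)$, the same holds for $H$ and $H'$ at $(v,\delta,s)$.
\end{assumption}

\begin{assumption}[Ground truth and initialization]\label{as:init}
The arrays $(x_0,r_0,w)$ and $(z_0,s)$ converge weakly completely to $(X_0,R_0,W)$ and $(Z_0,S)$. Moreover $\Gamma(x_0)=\Gamma(z_0)$ and $\gamma_0\cto\bar\gamma_0$. The averages over $i$ of
\[
\|(x_0)_i\|^{k_x},\quad\|(r_0)_i\|^{k_x},\quad\|(z_0)_i\|^{k_z},\quad(1+\|w_i\|)^{k_w},\quad(1+\|s_i\|)^{k_s}
\]
converge completely to the corresponding expectations, which are finite.
\end{assumption}

\begin{assumption}[Growth]\label{as:growth}
Uniformly over $\gamma,\delta$ in any compact set of positive definite matrices,
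\[
\|G(v,\gamma,w)\|\le C\big(1+\|v\|+(1+\|w\|)^{k_w/k_x}\big),\qquad
\|H(v,\delta,s)\|\le C\big(1+\|v\|+(1+\|s\|)^{k_s/k_z}\big).
\]
\end{assumption}

In the last two assumptions, $\gamma,\delta\succ0$ are arbitrary, $R=X_0K_x+N$ and $Q=Z_0K_z+M$. Here $K_x,K_z$ are arbitrary matrices, and $N,M$ are arbitrary non-degenerate centered Gaussians, independent of $(X_0,W)$ and of $(Z_0,S)$ respectively.

\begin{assumption}[Shrinkage]\label{as:shrink}
$\Exp\Cov[G(R,\gamma,W)\mid X_0,W]\prec\Cov(N)$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
We have
\[
\Exp\Cov[(R,G(R,\gamma,W))\mid X_0,W]\succ0,\qquad\Exp\Cov[(Q,H(Q,\delta,S))\mid Z_0,S]\succ0 .
\]
Equivalently, no non-trivial linear combination of the $2d$ coordinates of $(R,G(R,\gamma,W))$ is almost surely a function of $(X_0,W)$, and likewise on the output side.
\end{assumption}

\subsection{Main result}
Let $\cF_0:=\sigma(x_0,z_0,w,s,r_0,\gamma_0)$, and put $q_0=0$ and $Q_0=0$.

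\begin{theorem}[VAMP asymptotics \cite{LAP}]\label{thm:main}
Suppose that Assumptions~\ref{as:structure}--\ref{as:nondeg} hold and that, given $\cF_0$, the matrix $U$ is Haar on $\{Uz_0=x_0\}$. Then the SE \eqref{eq:se} is well defined, with $\bar\delta_t,\bar\gamma_t,\mu_t,\tau_t\succ0$ for all $t\ge1$. There are deterministic bandwidths $b_1^{(n)},b_2^{(n)},\dots$, each decreasing to $0$ as $n\to\infty$, such that for every $t\ge1$
\[
\big(w,(x_j,r_j)_{j=0}^t\big)\to\big(W,(X_j,R_j)_{j=0}^t\big),\qquad
\big(s,(z_j,q_j)_{j=0}^t\big)\to\big(S,(Z_j,Q_j)_{j=0}^t\big)
\]
weakly completely. With $w$ and $s$ omitted, these limits hold in $\mathrm{PL}(k_x)$ and $\mathrm{PL}(k_z)$ respectively. Furthermore,
\[
(\widehat D_t,\eta_t,\delta_t)\cto(D_t,\bar\eta_t,\bar\delta_t),\qquad(\beta_t,\nu_t,\gamma_t)\cto(B_t,\bar\nu_t,\bar\gamma_t).
\]
\end{theorem}

\begin{remark}[Comparison of hypotheses]
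The statement in \cite{LAP} also assumes that the function defining $G$ has a domain with full affine hull. We do not use this. Their $\mathrm{SBV}_{\rm loc}$ hypothesis serves only to express $\widehat D_t$ and $D_t$ as $\alpha_t+c_t$ and $A_t+C_t$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We list the arrays that $U$ has been seen to connect, together with their SE counterparts:
\begin{align*}
\bx_t&:=(x_0,\tilde r_1,r_1,\dots,\tilde r_t,r_t), & \bX_t&:=(X_0,\tilde R_1,R_1,\dots,\tilde R_t,R_t),\\
\bz_t&:=(z_0,q_1,\tilde q_1,\dots,q_t,\tilde q_t), & \bZ_t&:=(Z_0,Q_1,\tilde Q_1,\dots,Q_t,\tilde Q_t).
\end{align*}
Since $\bx_t=U\bz_t$, we have $\Gamma(\bx_t)=\Gamma(\bz_t)$. We first show that the SE obeys the same identity, and then that this identity determines the limit of the algorithm.

\subsection{The two sides of the SE have the same Gram matrix}

\begin{proposition}\label{prop:gram}
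The SE is well defined. For all $t\ge1$ we have $0\prec D_t\bar\gamma_{t-1}\prec\bar\gamma_{t-1}$ and $0\prec B_t\bar\delta_t\prec\bar\delta_t$, the matrices $\bar\delta_t,\bar\gamma_t,\mu_t,\tau_t$ are positive definite, and
\begin{equation}\label{eq:gram}
\Gamma(\bX_t)=\Gamma(\bZ_t)\succ0 .
\end{equation}
\end{proposition}

\begin{proof}
Assume the claims for all earlier iterations. Then $(N_0,\dots,N_{t-1})$ has a positive density and is independent of $(X_0,W)$. Write $N,\tau,\gamma,D$ for $N_{t-1},\tau_{t-1,t-1},\bar\gamma_{t-1},D_t$. By Assumption~\ref{as:growth}, $X_t$ is square integrable. Lemma~\ref{lem:stein}(a), applied conditionally on $(X_0,W)$, gives
\begin{equation}\label{eq:regress}
\Exp[N^\top X_t]=\tau D .
\end{equation}

\emph{Bounds on $D$.} By Lemma~\ref{lem:stein}(b), $D\gamma\succeq0$, and $e^\top D\gamma e=0$ makes $X_t\gamma e$ a function of $(X_0,W)$. Assumption~\ref{as:nondeg} then forces $e=0$. So $D\gamma\succ0$. Next let $X^\circ:=X_t-\Exp[X_t\mid X_0,W]$. By \eqref{eq:regress} and Assumption~\ref{as:shrink},
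\[
0\preceq\Gamma(X^\circ-ND)=\Gamma(X^\circ)-D^\top\tau D\prec\tau-D^\top\tau D .
\]
Hence every real eigenvalue $\lambda$ of $D$ has $\lambda^2<1$. As $D$ is similar to the symmetric matrix $\gamma^{-1/2}(D\gamma)\gamma^{-1/2}$, we get $D\gamma\prec\gamma$. Now $\bar\delta_t\succ0$ by \eqref{eq:prec}, and
\begin{equation}\label{eq:resid}
\tilde R_t=(X_t-R_{t-1}D)\,\bar\eta_t\bar\delta_t^{-1}.
\end{equation}

\emph{Positivity of $\mu_t$.} Suppose $\sum_{j\le t}\tilde M_je_j=0$ almost surely. Each $\tilde M_j$ is a function of $(X_0,W,N_{j-1})$. For almost every value of $(X_0,W)$, the relation holds at Lebesgue-almost every value of $(N_0,\dots,N_{t-1})$, because this vector has a positive density. Only the last term involves $N_{t-1}$, so by Fubini's theorem that term is almost everywhere constant in $N_{t-1}$. Thus $\tilde R_te_t$ is a function of $(X_0,W)$. By \eqref{eq:resid} and Assumption~\ref{as:nondeg}, $e_t=0$. The other $e_j$ vanish since $\mu_{t-1}\succ0$.

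\emph{The output side.} Now $(M_1,\dots,M_t)$ has a positive density. Since $H(\cdot,\delta,s)$ is Lipschitz, $B_t=\Exp\,\cD(H(\cdot,\bar\delta_t,S),Z_0\Sigma_0^{-1}\pi_t,\mu_{tt})$. The same arguments therefore give $\Exp[M_t^\top Z_t]=\mu_{tt}B_t$ and $B_t\bar\delta_t\succ0$. In place of shrinkage, we apply the argument for the lower bound to the $\bar\delta_t$-gradient $v\mapsto v-H(v,\bar\delta_t,S)$, which gives $(I-B_t)\bar\delta_t\succ0$. Then $\bar\gamma_t\succ0$ and $\tau_t\succ0$ follow as above.

\emph{The Gram matrices.} Let $1\le j,l\le t$. By \eqref{eq:regress} and \eqref{eq:resid} at iteration $l$, we have $\Exp[N_{l-1}^\top\tilde R_l]=0$. By Gaussian regression, $N_j$ is a linear function of $N_{l-1}$ plus a centered vector independent of $(X_0,W,N_{l-1})$, and hence of $\tilde R_l$. So $\Exp[N_j^\top\tilde R_l]=0$. Also $\Exp[X_0^\top N_j]=0$ by independence, and $\Exp[X_0^\top\tilde M_l]=0$ by the choice of $\pi_l$. The output side is symmetric, so
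\[
\Gamma\big(X_0,(\tilde M_j)_{j=1}^t,(N_j)_{j=1}^t\big)=\diag(\Sigma_0,\mu_t,\tau_t)=\Gamma\big(Z_0,(M_j)_{j=1}^t,(\tilde N_j)_{j=1}^t\big).
\]
By \eqref{eq:se}, one and the same invertible linear map turns these two lists into $\bX_t$ and $\bZ_t$. This proves \eqref{eq:gram}.
\end{proof}

\subsection{Reduction to almost sure convergence}\label{sec:as}
The hypotheses and conclusions of the theorem concern the law of each problem separately. We may therefore take the problems to be \emph{independent across $n$}. By the two Borel--Cantelli lemmas, a statistic of the $n$th problem then converges completely to a constant if and only if it converges to that constant almost surely. From now on, limits in $n$ are almost sure limits.

Let $(y,Y,k,k')$ stand for $(w,W,k_x,k_w)$ on the input side and for $(s,S,k_z,k_s)$ on the output side. For an array $a$ on either side, write $a\rto A$ if, almost surely, the empirical laws of the rows $(y_i,a_i)$ converge weakly to the law of $(Y,A)$ and $\|a_i\|^k$ is uniformly integrable under these laws. By independence across $n$, this property depends only on the law of each $(y^{(n)},a^{(n)})$. The following standard rules are proved in Appendix~\ref{app:rows}.

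\begin{lemma}[Rules for empirical limits]\label{lem:rows}
We have $(x_0,r_0)\rto(X_0,R_0)$ and $z_0\rto Z_0$. Further, let $a\rto A$, let $\theta_n$ be random parameters converging to a constant $\theta$, and let $f$ be a Borel function that is almost surely continuous at $(Y,A,\theta)$. Put $\omega(y,a):=(1+\|y\|)^{k'}+\|a\|^k$ and $f_i:=f(y_i,a_i,\theta_n)$.
\begin{enumerate}
\item[(a)] If $\|f\|\le C\omega$ for parameters near $\theta$, then $\frac1n\sum_if_i\to\Exp f(Y,A,\theta)$.
\item[(b)] If $\|f\|^k\le C\omega$ for parameters near $\theta$, then $(a,(f_i)_{i\le n})\rto(A,f(Y,A,\theta))$.
\item[(c)] If $g$ is an $n\times d$ standard Gaussian array independent of $(y,a)$, then $(a,g)\rto(A,\Xi)$ with $\Xi$ independent of $(Y,A)$.
\end{enumerate}
\end{lemma}

By (a), $a\rto A$ implies weak complete convergence of $(y,a)$ and $\mathrm{PL}(k)$ convergence of $a$. Since $k\ge2$, it also implies $\Gamma(a)\to\Gamma(A)$.

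\subsection{One multiplication by the Haar matrix}

\begin{lemma}[The Gram matrix determines the limit]\label{lem:haar}
Let $w,a,\bz$ and an $n\times d$ array $v$ be measurable with respect to a $\sigma$-algebra $\cF$ of the $n$th problem. Let $\bx$ consist of a fixed set of columns of the input-side array $a$. Suppose that, given $\cF$, the matrix $U$ is Haar on $\{U\bz=\bx\}$.
\begin{enumerate}
\item[(a)] Given $\cF$ and $r:=Uv$, the matrix $U$ is Haar on $\{U(\bz,v)=(\bx,r)\}$.
\item[(b)] Suppose $a\rto A$, and let $\bX$ be the part of $A$ corresponding to $\bx$. Let $R=\bX K+N$, where $K$ is deterministic and $N$ is a centered Gaussian independent of $(W,A)$. If $\Gamma(\bz,v)\to\Gamma(\bX,R)\succ0$, then $(a,Uv)\rto(A,R)$.
\end{enumerate}
The same statements hold with the two sides exchanged and $U^\top$ in place of $U$.
\end{lemma}

\begin{proof}
(a) Condition on $\cF$. Let $O$ be independent of $U$ and Haar on the group of orthogonal matrices fixing $(\bz,v)$. Then $(UO,Uv)=(UO,UOv)$ has the same law as $(U,Uv)$. Given $U$, the matrix $UO$ is Haar on the stated set, and this set depends on $U$ only through $Uv$.

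(b) Let $g$ be an independent $n\times d$ standard Gaussian array. The $\cF$-measurable event $\Gamma(\bz,v)\succ0$ holds for all large $n$. On this event $(\bx,g)$ almost surely has full column rank, and we define $u$ by
\begin{equation}\label{eq:chol}
(\bx,u):=(\bx,g)\,T_n,\qquad T_n:=\big(\chol\Gamma(\bx,g)\big)^{-1}\chol\Gamma(\bz,v).
\end{equation}
The first block is indeed $\bx$, because both Cholesky factors have the leading block $\chol\Gamma(\bx)=\chol\Gamma(\bz)$. Off this event put $u:=Uv$.

Given $\cF$, the arrays $u$ and $Uv$ have the same law. To see this, note that $\Gamma(\bx,u)=\Gamma(\bz,v)=\Gamma(\bx,Uv)$. The arrays $u'$ with $\Gamma(\bx,u')=\Gamma(\bz,v)$ form a single orbit of the compact group of orthogonal $O$ fixing $\bx$, and such an orbit carries only one invariant law. The law of $Uv$ is invariant by hypothesis. So is the law of $u$, since replacing $g$ by $Og$ leaves $T_n$ unchanged and replaces $u$ by $Ou$.

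It remains to show $(a,u)\rto(A,R)$. As $\Gamma(\bX,R)\succ0$, we have $\Cov(N)\succ0$, so we can write $N=\Xi L$ with $L=\chol\Cov(N)$. Then
\[
(\bX,R)=(\bX,\Xi)\,T,\qquad T:=\begin{pmatrix}I&K\\0&L\end{pmatrix}.
\]
The matrix $T$ is upper triangular with positive diagonal. Uniqueness of the Cholesky factor therefore gives $T=(\chol\Gamma(\bX,\Xi))^{-1}\chol\Gamma(\bX,R)$. By Lemma~\ref{lem:rows}(c), $(a,g)\rto(A,\Xi)$. Hence $T_n\to T$ by continuity, and Lemma~\ref{lem:rows}(b) applied to \eqref{eq:chol} finishes the proof.
\end{proof}

\subsection{Consistency of the Onsager term}

\begin{lemma}\label{lem:kde}
If $r_{t-1}\rto R_{t-1}$ and $\gamma_{t-1}\to\bar\gamma_{t-1}$, then there is a deterministic sequence $b_t^{(n)}\downarrow0$ for which $\widehat D_t\to D_t$.
\end{lemma}

The proof is in Appendix~\ref{app:kde}.

\subsection{Proof by induction}
Before each multiplication by $U$ or $U^\top$, let $\cF$ be generated by $\cF_0$ and the results of the earlier multiplications. Everything computed so far is $\cF$-measurable. By repeated use of Lemma~\ref{lem:haar}(a), the conditional law of $U$ is Haar on $\{U\bz_{t-1}=\bx_{t-1}\}$ just before $q_t$ is computed, and on $\{U(\bz_{t-1},q_t)=(\bx_{t-1},\tilde r_t)\}$ just before $r_t$ is computed.

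We show by induction on $t$ that $\gamma_t\to\bar\gamma_t$ and that the two histories converge:
\begin{equation}\label{eq:ind}
\begin{aligned}
\big(x_0,r_0,(x_j,\tilde r_j,r_j)_{j=1}^t\big)&\rto\big(X_0,R_0,(X_j,\tilde R_j,R_j)_{j=1}^t\big),\\
\big(z_0,(q_j,z_j,\tilde q_j)_{j=1}^t\big)&\rto\big(Z_0,(Q_j,Z_j,\tilde Q_j)_{j=1}^t\big).
\end{aligned}
\end{equation}
For $t=0$ this holds by Assumption~\ref{as:init} and Lemma~\ref{lem:rows}. Assume it for $t-1$. By Proposition~\ref{prop:gram}, $R_{t-1}$ has a density given $W$, and $Q_t$ has a density given $S$. So by Assumption~\ref{as:reg}, $G$ is almost surely continuous at $(R_{t-1},\bar\gamma_{t-1},W)$, and $H,H'$ are almost surely continuous at $(Q_t,\bar\delta_t,S)$.

\paragraph{Input denoiser.} Lemma~\ref{lem:kde} provides $b_t^{(n)}$ with $\widehat D_t\to D_t$. The matrix $\widehat D_t\gamma_{t-1}$ is symmetric by Lemma~\ref{lem:stein}(b), and its limit lies strictly between $0$ and $\bar\gamma_{t-1}$. Hence the replacement in Remark~\ref{rem:conv} occurs for only finitely many $n$, and $(\eta_t,\delta_t)\to(\bar\eta_t,\bar\delta_t)$. By Assumption~\ref{as:growth}, Lemma~\ref{lem:rows}(b) appends $x_t$ and $\tilde r_t$ to the input history.

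\paragraph{Multiplication by $U^\top$.} Taking a leading block of \eqref{eq:gram}, we get
\[
\Gamma(\bx_{t-1},\tilde r_t)\to\Gamma(\bX_{t-1},\tilde R_t)=\Gamma(\bZ_{t-1},Q_t)\succ0 .
\]
Regress $M_t$ on $M_1,\dots,M_{t-1}$, which are linear in $\bZ_{t-1}$. This writes $Q_t$ as a linear function of $\bZ_{t-1}$ plus a centered Gaussian independent of $(Z_0,S,M_1,\dots,M_{t-1})$. These variables determine the limit of the output history so far. So Lemma~\ref{lem:haar}(b) appends $q_t$, with limit $Q_t$.

\paragraph{Output denoiser.} For $\delta$ near $\bar\delta_t$ the function $H'$ is bounded, so $\beta_t\to B_t$ by Lemma~\ref{lem:rows}(a). As on the input side, $\beta_t$ is replaced only finitely often, $(\nu_t,\gamma_t)\to(\bar\nu_t,\bar\gamma_t)$, and Lemma~\ref{lem:rows}(b) appends $z_t$ and $\tilde q_t$.

\paragraph{Multiplication by $U$.} Now $\Gamma(\bz_t)\to\Gamma(\bZ_t)=\Gamma(\bX_t)\succ0$. By regression, $R_t$ is a linear function of $\bX_{t-1}$ plus a centered Gaussian independent of $(X_0,W,N_0,\dots,N_{t-1})$. These variables determine the limit of the input history so far. So Lemma~\ref{lem:haar}(b) appends $r_t$, with limit $R_t$.

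\medskip
This proves \eqref{eq:ind} and the convergence of all the parameters. By Section~\ref{sec:as}, these limits hold in the complete sense required by Theorem~\ref{thm:main}. The remaining assertions of the theorem are contained in Proposition~\ref{prop:gram}. \qed

\section{Conclusion}
The Onsager terms make the two sides of the SE share a Gram matrix, and this is all that the Haar matrix requires of them. Lemma~\ref{lem:haar} does not involve the denoisers, so their jumps matter only in Stein's lemma and in the passage to the limit within a row. As in \cite{LAP}, the bandwidths come from a diagonal argument, and we obtain no explicit rate for them.

\appendix

\section{Proof of Stein's Lemma}\label{app:stein}
\begin{proof}[Proof of Lemma~\ref{lem:stein}]
The measure $m:=(\mathrm D\zeta)\theta$ is positive semidefinite, so its entries are dominated by $\tr m$. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on the unit ball, and put $\chi_L(v):=\chi(v/L)$. By linear growth,
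\[
\tr m\big(\{\|v\|\le L\}\big)\le\int\chi_L\,\dif(\tr m)=-\int\langle\nabla\chi_L,\zeta\theta\rangle\,\dif v=O(L^d)\qquad(L\to\infty).
\]
Gaussian densities are therefore integrable against $\mathrm D\zeta$. Integrate by parts against $\chi_L(v)\varphi_\tau(v-u)$ and let $L\to\infty$. Since $\nabla\varphi_\tau(v)=-v\tau^{-1}\varphi_\tau(v)$, dominated convergence gives (a).

For (b), $\cD\theta=\int\varphi_\tau(v-u)\,m(\dif v)\succeq0$. If $e^\top\cD\theta e=0$, then $e^\top me=0$ because $\varphi_\tau>0$, and hence $me=0$ because $m\succeq0$. But $me$ is the distributional gradient of $\zeta\theta e$.
\end{proof}

\section{Proof of the Rules for Empirical Limits}\label{app:rows}
\begin{proof}[Proof of Lemma~\ref{lem:rows}]
We use three standard facts. Weak convergence on a Euclidean space can be tested on countably many bounded continuous functions. It is preserved by any Borel map that is almost surely continuous under the limit law \cite[Theorem~2.7]{Bil}. For weakly convergent real random variables, uniform integrability implies convergence of the means to the finite mean of the limit, and the converse holds for non-negative integrable variables \cite[Theorems~3.5 and~3.6]{Bil}.

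With Assumption~\ref{as:init}, the first and third facts give the initial limits, and also the almost sure uniform integrability of $(1+\|y_i\|)^{k'}$. For (a) and (b), fix an outcome outside a null set and draw the index $i$ uniformly. Then $(y_i,a_i,\theta_n)$ converges in law to $(Y,A,\theta)$, so $(y_i,a_i,f_i)$ converges in law to $(Y,A,f(Y,A,\theta))$. The uniformly integrable variable $C\omega(y_i,a_i)$ eventually dominates $\|f_i\|$ in (a) and $\|f_i\|^k$ in (b). Both claims follow.

For (c), let $\psi(y,a,g)$ be either bounded and continuous, or equal to $\|g\|^k$. Put $\bar\psi(y,a):=\Exp\psi(y,a,\Xi)$, which is bounded and continuous in both cases. Given $(y,a)$, the variables $\psi(y_i,a_i,g_i)-\bar\psi(y_i,a_i)$ are independent and centered, with uniformly bounded fourth moments. Their average has fourth moment $O(n^{-2})$, so it tends to $0$ almost surely. Since $\frac1n\sum_i\bar\psi(y_i,a_i)\to\Exp\psi(Y,A,\Xi)$, the first and third facts give (c).
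\end{proof}

\section{Proof of Consistency of the Onsager Term}\label{app:kde}
\begin{proof}[Proof of Lemma~\ref{lem:kde}]
By Lemma~\ref{lem:stein}(a),
\[
\Delta(u,\tau,\gamma,w):=\cD\big(G(\cdot,\gamma,w),u,\tau\big)=\tau^{-1/2}\,\Exp\big[\Xi^\top G(u+\Xi\tau^{1/2},\gamma,w)\big].
\]
Assumptions~\ref{as:reg} and~\ref{as:growth} and dominated convergence show that $\Delta$ is jointly continuous, and that $\|\Delta\|\le C\omega(w,u)$ locally uniformly in $\tau,\gamma\succ0$. Let $\widehat D^{(n)}(b)$ be the value of $\widehat D_t$ at a fixed bandwidth $b$, and write $\bar\gamma=\bar\gamma_{t-1}$. Lemma~\ref{lem:rows}(a) gives
\[
\widehat D^{(n)}(b)\to D(b):=\Exp\,\Delta\big(R_{t-1},b^2\bar\gamma^{-1},\bar\gamma,W\big)=\Exp\,\Delta\big(X_0\Sigma_0^{-1}\rho_{t-1},\ \tau_{t-1,t-1}+b^2\bar\gamma^{-1},\ \bar\gamma,\ W\big).
\]
The last equality integrates out $N_{t-1}$ in \eqref{eq:D}, using $\varphi_\tau*\varphi_{\tau'}=\varphi_{\tau+\tau'}$. Since $\tau_{t-1,t-1}\succ0$, dominated convergence gives $D(b)\to D_t$ as $b\downarrow0$.

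Choose integers $n_1<n_2<\cdots$ such that
\[
\Prob\Big(\sup_{n\ge n_j}\big\|\widehat D^{(n)}(1/j)-D(1/j)\big\|>1/j\Big)\le2^{-j}.
\]
Put $b_t^{(n)}=1/j$ for $n_j\le n<n_{j+1}$, and $b_t^{(n)}=1$ for $n<n_1$. By the Borel--Cantelli lemma, $\widehat D^{(n)}(b_t^{(n)})\to D_t$ almost surely.
\end{proof}

\end{document}
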